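# Sharp Rates for a Relaxed Projected Barzilai–Borwein Algorithm on Nondegenerate Subproblems of Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and Shi proved that, if the level set is bounded, the accumulation points of their relaxed projected Barzilai–Borwein (BB) method are stationary for the least squares subproblem of nonnegative matrix factorization. We add a safeguard that acts only when their line search fails, and prove R-linear convergence of the whole sequence without boundedness. We then determine the rate when the limit is strictly complementary and the BB step is not truncated.

For relaxation factor $1\le s\le1.9$, backtracking factor at least $1/4$, Armijo constant at most $1/50$ and condition bound $\kappa\ge500$, the worst-case convergence factor is exactly $(\kappa-1)^2/(\kappa(\kappa+2+2\sqrt2))$. For $1<s<2$, we give upper and lower bounds of matching order for every infinite run that backtracks mildly or finitely often. Their constants depend on a spectral gap, but not on the dimension or the starting point. Above a sharp threshold for $s$, every sufficiently ill-conditioned run that backtracks finitely often has a convergent step size and an explicit Q-linear factor.

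**Keywords:** nonnegative least squares; projected Barzilai–Borwein method; nonmonotone line search; relaxation; convergence rate

## 1. Introduction

Nonnegative matrix factorization (NMF) [1] approximates a matrix $V\in\mathbb R_+^{m\times n}$ by a product $WH$ with $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$. Alternating methods fix one factor, say $H\ne0$, and solve

$$\min_{W\ge0}\ f(W)=\tfrac12\|V-WH\|^2, \tag{1}$$

where $\|\cdot\|$ is the Frobenius norm. The gradient of $f$ has Lipschitz constant $L=\|HH^T\|_2$.

Projected Barzilai–Borwein (PBB) methods, built on the step size of [2], are effective solvers for (1) [3,4]. The NMPBB method of Li and Shi [5] alternates a projected gradient step of length $1/L$ with a PBB step enlarged by a factor $s>1$. It uses an averaged nonmonotone line search of the type introduced in [6]. Their main result [5, Theorem 4] says that accumulation points are stationary for (1) if the initial level set is bounded. Swart and Brust [7] transferred this result to symmetric NMF.

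More is known about related methods. Qian et al. [8] and Kanzow and Lehmann [9] proved convergence of the whole sequence, with rates, for nonmonotone proximal gradient methods under the Kurdyka–Łojasiewicz property. Their iterates are feasible, whereas those of NMPBB need not be, and they do not identify the convergence factor. For the plain BB method on unconstrained quadratics, Li and Sun [10] obtained the factor $1-1/\kappa$, and Yang and Yuan [11] proved that the exact worst-case factor is $(\kappa-1)/(\kappa+1)$. The lower bounds in these papers come from special starting points. Li, Jiang and Hong [12] ruled out superlinear convergence on certain open sets of problems and starting points. These results leave open how fast an arbitrary run is, and they do not include constraints, relaxation or a line search.

In this paper, we first prove convergence of the whole sequence without boundedness (Theorem 1). The other results concern infinite runs with a strictly complementary limit and untruncated BB steps. Let $aL$ and $bL$ be the smallest and largest eigenvalues of the reduced Hessian that persist in the gradient. The step of length $1/L$ forces $b<1$.

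- **Worst case (Theorem 2).** For $\kappa\ge500$ and a parameter range containing the values used in [5], the exact worst-case factor is $1-(4+2\sqrt2)/\kappa+O(\kappa^{-2})$. It is strictly smaller than the sharp factor $1-4/\kappa+O(\kappa^{-2})$ of two BB steps.
- **Every run (Theorem 3).** If $1<s<2$ and backtracking is mild or finite, the factor lies between $1-Ca/b$ and $\max\{s-1,1-a/b\}$. Here $C$ depends only on the parameters and a lower bound for $1-b$. The lower bound is false for $s=1$.
- **Exact rate (Theorem 4).** If $s<2$, $(s-1)(1-b)>1/2$, $a$ is small and backtracking is finite, the BB step converges and the Q-linear factor is an explicit function of $a$ and $b$.

Describing a gradient method by normalized spectral weights goes back to Akaike [13]; see [14] for modified steepest descent steps, which have no delay. The invariant-measure argument and the use of the weighted AM–GM inequality in Theorem 2 are adapted from [11]. Theorem 1 follows the error bound approach of [15].

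Section 2 states the algorithm and shows that it is well defined. Section 3 contains the convergence analysis, Section 4 gives examples, and Section 5 concludes.

## 2. A Safeguarded PBB Algorithm

Let $P$ be the projection onto the nonnegative matrices, and put $T(W)=P[W-\nabla f(W)/L]$. Write $\Omega^*$ and $f^*$ for the solution set and optimal value of (1). It is standard that $T$ is nonexpansive, fixes $\Omega^*$ pointwise, and satisfies $f(T(W))\le f(W)$ for $W\ge0$.

**Lemma 1.** *The set $\Omega^*$ is nonempty. Fix $\alpha_{\min}>0$. There are constants $h,C_0>0$ such that, for $Z\ge0$, $\alpha\ge\alpha_{\min}$, $D=P[Z-\alpha\nabla f(Z)]-Z$ and $\Delta=-\langle\nabla f(Z),D\rangle$,*

$$\|D\|^2\le\alpha\Delta,\qquad \frac{\operatorname{dist}(Z,\Omega^*)^2}{2h^2}\le f(Z)-f^*\le C_0\Delta .$$

**Proof.** The first inequality follows from the variational inequality for $P$.

Let $Y^*$ be the projection of $V$ onto the polyhedral cone $\{WH:W\ge0\}$. Then $\Omega^*=\{W\ge0:WH=Y^*\}$ and $e:=f(Z)-f^*\ge\frac12\|ZH-Y^*\|^2$. By Hoffman's theorem [16], the distance to a nonempty polyhedron is at most a constant times the residual of its defining system. Hence $\operatorname{dist}(Z,\Omega^*)\le h\|ZH-Y^*\|$, which gives the second inequality.

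Finally, $Z+D$ minimizes $\langle\nabla f(Z),Y-Z\rangle+\|Y-Z\|^2/(2\alpha)$ over $Y\ge0$. Compare it with $Y=Z+\tau(\bar Z-Z)$, where $\bar Z$ is the nearest solution and $\tau=\min\{1,\alpha_{\min}/(2h^2)\}$. Convexity gives $-\Delta\le-\tau e+\tau^2h^2e/\alpha\le-\tau e/2$. □

**Algorithm 1** (NMPBB with a reset).

1. Choose $W_0\ge0$, $s\ge1$, $\rho\in(0,1)$, $\mu\in[0,1)$ and $0<\alpha_{\min}\le\alpha_0\le\alpha_{\max}$. Let $\eta_t\in[\eta_{\min},\eta_{\max}]\subset[0,1)$ and $\gamma_t\in[\gamma_{\min},\gamma_{\max}]\subset(0,1)$. Set $S_0=f(W_0)$ and $t=0$.
2. Compute $Z_t=T(W_t)$ and $D_t=P[Z_t-\alpha_t\nabla f(Z_t)]-Z_t$. If $D_t=0$, stop.
3. Let $\lambda_t$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ such that
$$f(Z_t+s\lambda D_t)\le S_t+\gamma_t\lambda\Big[\langle\nabla f(Z_t),D_t\rangle+\frac{\mu}{\alpha_t}\|D_t\|^2\Big]. \tag{2}$$
If there is none, *reset* $S_t=f(Z_t)$ and repeat this step. From then on, also require $Z_t+s\lambda D_t\ge0$ in every line search.
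4. Set $W_{t+1}=Z_t+s\lambda_tD_t$ and $S_{t+1}=\eta_tS_t+(1-\eta_t)f(W_{t+1})$.
5. Let $\alpha_{t+1}$ be the BB step $\|D_t\|^2/\|D_tH\|^2$, truncated to $[\alpha_{\min},\alpha_{\max}]$. Increase $t$ by one and go to step 2.

**Remark 1.** Until a reset occurs, this is the method of [5], with the direction displayed in step 5 of its Algorithm 1. Our $\gamma_t$ is their $\gamma_t/(1-\eta_t)$. We exclude $\mu=1$, for which the decrease constant in [5, Lemma 8] vanishes. A reset occurs only when the original line search would never end. This can happen because $W_t$ may be infeasible (Section 4.1).

Write $\Delta_t=-\langle\nabla f(Z_t),D_t\rangle$. Since $f$ is quadratic, (2) is equivalent to $q_t(\lambda)\le S_t-f(Z_t)$, where

$$q_t(\lambda)=-\lambda\Big[(s-\gamma_t)\Delta_t+\frac{\gamma_t\mu}{\alpha_t}\|D_t\|^2\Big]+\frac{s^2\lambda^2}{2}\|D_tH\|^2. \tag{3}$$

Thus the need for a reset can be tested in closed form. If $D_t\ne0$, then $\Delta_t>0$, and so $D_tH\ne0$.

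**Lemma 2.** *Algorithm 1 is well defined and resets at most once. Moreover, $f(W_{t+1})\le S_{t+1}$ and*

$$\lambda_t>\tilde\lambda:=\rho\min\Big\{\frac1s,\ \frac{s-\gamma_{\max}}{s^2L\alpha_{\max}}\Big\}.$$

**Proof.** By Lemma 1, $q_t$ decreases on $[0,\tilde\lambda/\rho]$. For $\lambda$ in this interval the trial point lies between $Z_t$ and $Z_t+D_t$, so it is nonnegative. Hence the search succeeds whenever $S_t\ge f(Z_t)$. Also, if $\lambda_t\le\tilde\lambda$, then $\lambda_t/\rho$ would be acceptable, which contradicts maximality.

Inequality (2) gives $f(W_{t+1})\le S_t$, and therefore $f(W_{t+1})\le S_{t+1}$. After a reset we have $W_{t+1}\ge0$, so $f(Z_{t+1})\le f(W_{t+1})\le S_{t+1}$. No second reset is needed. □

## 3. Convergence Analysis

We begin with the global result.

**Theorem 1.** *Either Algorithm 1 stops at a solution $Z_t$ of (1), or $\{W_t\}$ and $\{Z_t\}$ converge R-linearly to the same solution $W^*$.*

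**Proof.** If $D_t=0$, then $Z_t\in\Omega^*$ by Lemma 1. Otherwise, consider the indices after the reset, if there is one. With $\delta=\gamma_{\min}\tilde\lambda(1-\mu)$, Lemmas 1 and 2 give

$$\delta\Delta_t\le S_t-f(W_{t+1})\le\frac{S_t-S_{t+1}}{1-\eta_{\max}}. \tag{4}$$

Expanding $f$ at $Z_t$ gives $|f(W_{t+1})-f^*|\le C_1\Delta_t$, where $C_1=C_0+s+s^2L\alpha_{\max}/2$. This estimate does not require $W_{t+1}\ge0$.

Since $S_t\ge0$, all terms of (4) tend to zero. Hence $f(W_t)\to f^*$, and $E_t=S_t-f^*$ decreases to zero. Furthermore,

$$E_t\le\Big(1+\frac{C_1}{\delta}\Big)\big(S_t-f(W_{t+1})\big)\le\frac{1+C_1/\delta}{1-\eta_{\max}}\,(E_t-E_{t+1}).$$

Thus $E_t$ decays geometrically, and so does $\Delta_t$ by (4). Nonexpansiveness of $T$ and Lemma 1 yield

$$\|Z_{t+1}-Z_t\|\le s\|D_t\|+2\operatorname{dist}(Z_t,\Omega^*)=O(\sqrt{\Delta_t}).$$

Together with $\|W_{t+1}-Z_t\|\le s\|D_t\|$, this proves the theorem. □

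Let $F=\{ij:W^*_{ij}>0\}$. The *reduced Hessian* $\mathcal B$ is the map $X\mapsto(XHH^T)_F$ on matrices supported on $F$. Its eigenvalues lie in $[0,L]$. The following assumption is in force for the rest of this section.

**Assumption 1.** *The run is infinite, and $\nabla f(W^*)_{ij}>0$ for $ij\notin F$. The positive eigenvalues of $\mathcal B$ are at least $L/\kappa$, and $[1/L,\kappa/L]\subset[\alpha_{\min},\alpha_{\max}]$.*

**Remark 2.** The active set direction in [5, (23)] equals $D_t$ if the threshold in [5, (17)] is read as $\alpha_t\nabla f$. With the printed threshold $\nabla f/\alpha_t$, it differs from $D_t$ only in entries where $\nabla f\ge c>0$ and $\alpha_t\nabla f<Z_t\le\nabla f/\alpha_t$, and there it equals $-Z_t$. This change increases $\Delta_t$, keeps $Z_t+D_t\ge0$, and gives $\|D_t\|^2\le\max\{\alpha_{\max},1/\alpha_{\min}\}\Delta_t$. For $\mu=0$, the proofs above use nothing else about the direction. Under Assumption 1 the two directions eventually coincide. Hence, for $\mu=0$, our theorems cover that reading too.

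Define

$$g_t=\nabla f(Z_t)_F,\qquad \theta_t=\frac{\langle g_t,\mathcal Bg_t\rangle}{L\|g_t\|^2},\qquad \beta_t=s\lambda_t\alpha_tL,\qquad \sigma_0=2\rho\Big(1-\frac{\gamma_{\max}}s\Big).$$

**Lemma 3.** *For large $t$, the error $Z_t-W^*$ lies in the range of $\mathcal B$, $g_t=\mathcal B(Z_t-W^*)\neq0$, and*

$$g_{t+1}=(I-\mathcal B/L)(I-\beta_t\mathcal B/L)g_t,\qquad \beta_t=s\lambda_t/\theta_{t-1}. \tag{5}$$

*A trial value $\lambda$ is acceptable if $s\lambda\alpha_tL\theta_t\le2(1-\gamma_{\max}/s)$. Consequently, for large $t$,*

$$\frac{\sigma}{\max\{\theta_{t-1},\theta_t\}}\le\beta_t\le\frac s{\theta_{t-1}} \tag{6}$$

*with $\sigma=\min\{s,\sigma_0\}$. If $\lambda_t=1$ for all large $t$, then (6) holds with $\sigma=s$.*

**Proof.** By Theorem 1 and strict complementarity, $Z_t$, $D_t$ and $W_{t+1}$ eventually vanish outside $F$. On $F$, the iterates stay away from zero while the gradient tends to zero. So neither projection acts there, and all trial points are feasible. Thus $D_t=-\alpha_tg_t$ and $\theta_t\in[1/\kappa,1]$, which gives (5). All later increments of $Z_t$ lie in the range of $\mathcal B$, and hence so does $Z_t-W^*$.

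Since $W_t\ge0$, we have $S_t\ge f(Z_t)$. The stated condition on $\lambda$ implies $q_t(\lambda)\le0$ by (3), so $\lambda$ is acceptable. If $\lambda_t<1$, then $\lambda_t/\rho$ was rejected, and therefore $\beta_t>\sigma_0/\theta_t$. □

By (5), the component of $g_t$ in the eigenspace of $\mathcal B/L$ with eigenvalue $x$ has its norm multiplied by

$$M_{\beta_t}(x),\qquad\text{where } M_\beta(x)=(1-x)|1-\beta x|.$$

Call $x$ *live* if this component is nonzero for all large $t$. All other components eventually vanish. Let $a$ and $b$ be the smallest and largest live eigenvalues, so that $1/\kappa\le a\le b<1$.

Let $w_t(x)$ be the fraction of $\|g_t\|^2$ carried by $x$, and regard $w_t$ as a probability measure. Its mean is $\theta_t$, and

$$N_tw_{t+1}(x)=M_{\beta_t}(x)^2w_t(x),\qquad N_t:=\sum_xM_{\beta_t}(x)^2w_t(x)=\frac{\|g_{t+1}\|^2}{\|g_t\|^2}. \tag{7}$$

Denote by $\underline R$ and $\overline R$ the lower and upper limits of $\|Z_t-W^*\|^{1/t}$. By Lemma 3, they are also those of $\|g_t\|^{1/t}$.

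We use two elementary facts about the multipliers. First,

$$\frac{M_\beta(x')}{M_\beta(x)}\le\frac{x'(1-x')}{x(1-x)}<1\qquad\text{if } 1/\beta\le x'<x\ \text{ and }\ x+x'<1. \tag{8}$$

Second, for $0<u<v<1$, the equation $M_\beta(u)=M_\beta(v)$ has exactly one root in $(1/v,1/u)$. The root and the common value are

$$\beta^*(u,v)=\frac{2-u-v}{u(1-u)+v(1-v)},\qquad \psi(u,v)=\frac{(1-u)(1-v)(v-u)}{u(1-u)+v(1-v)}.$$

### 3.1. The Worst-Case Factor

Put $\nu=2+2\sqrt2$ and $R^*(\kappa)=(\kappa-1)^2/(\kappa(\kappa+\nu))$. This function increases for $\kappa\ge1$.

**Lemma 4.** *Suppose that (6) holds for large $t$ and $\overline R>0$. Then there are live eigenvalues $u\le v$ such that, for every $k>0$,*

$$\overline R\le\max_{\beta\in[\sigma/v,\,s/u]}M_\beta(u),\qquad \overline R^{\,1+k}\le\max_{\beta\in[\sigma/v,\,s/u]}M_\beta(u)^kM_\beta(v).$$

**Proof.** Discard finitely many terms. The sequence $(w_t,\beta_t)$ takes values in a compact set. Average the point masses at its first $j$ shifts, and take a weak limit along values of $j$ that realize $\overline R$. The limit is the law of a stationary process. This process satisfies (6) and the first equation of (7), because these are closed conditions.

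Since $\log N_0$ is upper semicontinuous and bounded above, $\frac12\mathbb E\log N_0\ge\log\overline R$. Passing to a suitable ergodic component preserves this inequality. In particular, $N_t>0$ almost surely.

By (7), $w_t(x)=0$ implies $w_{t+1}(x)=0$. By ergodicity, each weight is therefore almost surely zero or almost surely positive. Let $u$ and $v$ be the extreme eigenvalues with positive weight. Then $\beta_t\in[\sigma/v,s/u]$ almost surely.

For $x\in\{u,v\}$, stationarity implies that $j^{-1}\log(w_j(x)/w_0(x))\to0$ in probability. Birkhoff's theorem and (7) now give

$$\mathbb E\log M_{\beta_0}(x)=\tfrac12\mathbb E\log N_0\ge\log\overline R.$$

Both assertions follow. □

Relaxation produces steps longer than $1/u$, and backtracking produces steps shorter than $1/v$. Neither occurs for the plain BB method. The next lemma covers both.

**Lemma 5.** *For $0<u\le v<1$ there is $k>0$ such that*

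$$\big(M_\beta(u)^kM_\beta(v)\big)^{1/(1+k)}\le\max\{R^*(1/u),\,0.986\}\qquad\text{for } 0.49/v\le\beta\le1.9/u .$$

**Proof.** Set

$$k=\max\Big\{60,\frac{v(1-v)}{u(1-u)}\Big\},\qquad c=\frac{ku(1-u)}v.$$

Then $c\ge1-v$, with equality if $k>60$. It suffices to bound $G=\big(M_\beta(u)^k\,c\,|1-\beta v|\big)^{1/(1+k)}$.

*Case 1: $1/v\le\beta\le1/u$.* The weighted AM–GM inequality gives

$$G\le\frac{k(1-u)(1-\beta u)+c(\beta v-1)}{1+k}=\frac{k(1-u)-c}{1+k}.$$

If $k=60$, this is at most $60/61<0.986$. If $k>60$, it equals $\psi(u,v)$. The identity

$$(1-u)[u(1-u)+v(1-v)]-(1-v)(v-u)(1+\nu u)=u\big[(1-u)-(1+\sqrt2)(1-v)\big]^2 \tag{9}$$

shows that $\psi(u,v)\le(1-u)^2/(1+\nu u)=R^*(1/u)$.

*Case 2: $1/u\le\beta\le1.9/u$.* Here $G^{1+k}\le1.9k(0.9)^k\le0.98^{1+k}$. The last inequality holds at $k=60$, and $k(0.9/0.98)^k$ decreases for $k\ge60$.

*Case 3: $0.49/v\le\beta\le1/v$.* Since $G$ decreases on this interval, we may take $\beta=0.49/v$. If $k=60$, put $z=ku/v\ge c$. Then

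$$G^{61}\le0.51\,z\,e^{-0.49z}<0.4<0.986^{61}.$$

If $k>60$, then $c=1-v$ and $ku\ge v(1-v)$. Therefore

$$
\begin{aligned}
-(1+k)\log G&\ge ku+0.49\,ku/v-\log(1-v)-\log0.51\\
&\ge v(1-v)+0.49(1-v)+v+v^2/2+0.673\ \ge\ 7v(1-v).
\end{aligned}
$$

The last step holds because $6.5v^2-5.49v+1.163$ has negative discriminant.

Also, $k>60$ forces $u<1/2$ and $u(1-u)<1/240$, so $u<0.0042$. Thus

$$-\log G\ge7u(1-u)\frac{60}{61}\ge6.85u\ge\frac{2u}{1-u}+\nu u\ge-\log R^*(1/u).\qquad\square$$

**Theorem 2.** *Let $1\le s\le1.9$, $\rho\ge1/4$, $\gamma_{\max}\le1/50$ and $\kappa\ge500$. Every run satisfying Assumption 1 has*

$$\overline R\le R^*(\kappa)=\frac{(\kappa-1)^2}{\kappa(\kappa+2+2\sqrt2)}.$$

*For each such choice of $s,\rho,\gamma_{\max},\kappa$, equality holds for some instance of (1) and some starting point, with $\alpha_0=1$.*

**Proof.** Since $\sigma_0\ge0.49$, inequality (6) holds with $\sigma=0.49$. The bound follows from Lemmas 4 and 5, because $u\ge1/\kappa$ and $R^*(500)>0.986$.

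For equality, let $u=1/\kappa$ and $v=1-(\sqrt2-1)(1-u)$. By (9), $\psi(u,v)=R^*(\kappa)$. Put $\beta^*=\beta^*(u,v)$. We have $\beta^*u<1$ and $\beta^*v-1=\psi(u,v)/(1-v)>2$, so $\theta^*=s/\beta^*$ lies in $(u,v)$. Take

$$L=1/\theta^*,\qquad H=\sqrt L\operatorname{diag}(1,\sqrt v,\sqrt u),\qquad W^*=(1,1,1),\qquad V=W^*H.$$

Choose $W_0$ close to $W^*$ with $\theta_0=\theta^*$. Since $\alpha_0L\theta_0=1$ and $s\le2(1-\gamma_{\max}/s)$, the unit step is accepted, and $\beta_0=\beta^*$. Both components of the gradient shrink by the factor $R^*(\kappa)$. Hence $\theta_1=\theta^*$ and $\alpha_1=1$, and the argument repeats. □

The experiments in [5] use $s=1.7$, $\rho=1/4$ and an Armijo constant of order $10^{-3}$, so Theorem 2 covers their parameters.

### 3.2. Two-Sided Bounds for Every Run

If (6) holds with $\sigma>1$, a step cannot annihilate components above the recent Rayleigh quotients. We show that this keeps the step size bounded independently of $a$.

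**Lemma 6.** *Suppose that (6) holds for large $t$ with $\sigma>1$, and that $b\le1-\varepsilon$ with $\varepsilon>0$. Then $\liminf\theta_t\ge cb$, where $c>0$ depends only on $\sigma$ and $\varepsilon$.*

**Proof.** Throughout, $t$ is large, and $c,C$ denote positive constants that depend only on $\sigma$ and $\varepsilon$. Put

$$\tau=\sigma^{1/4},\qquad y_j=\varepsilon b\tau^{-j},\qquad G=[y_1,b].$$

Choose $J\ge1$ with $\varepsilon(\tau^{J+2}-1)\ge2$. For $y\in[y_J,b]$ we have two estimates.

(A) If $\theta_t\ge\tau y$, then $w_t([y,b])\ge c$. Indeed, $\theta_t\le y+b\,w_t([y,b])$.

(B) If $\beta y\ge\tau$, then $\max_{[0,b]}M_\beta\le C\min_{[y,b]}M_\beta$. Indeed, the maximum is at most $\beta b$, and the minimum is at least $\varepsilon(1-1/\tau)\beta y$.

Call step $t$ *calm* if $\max\{\theta_{t-1},\theta_t\}<y_0$.

*Step 1: if step $t$ is not calm, then $w_{t+1}(G)\ge c$.*

Let $t'$ be the last index in $\{t-1,t\}$ with $\theta_{t'}\ge y_0$. Fix an index $t_0$ from which (6) and (7) hold and only live components remain. Let $j\in[t_0,t']$ maximize $\theta_j\tau^j$. Then $\theta_j\ge y_0$ and $\tau^{t'-j}\le b/y_0=1/\varepsilon$. Hence $t-j\le C$, and $j>t_0$ when $t$ is large.

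By the choice of $j$ and $t'$, we have $\theta_{j-1}\le\tau\theta_j$ and $\theta_i\le\theta_j$ for $j\le i\le t$. With $y=\theta_j/\tau\ge y_1$, inequality (6) gives $\beta_iy\ge\tau^2$ for these $i$. By (A), $w_j([y,b])\ge c$. By (B), each of the steps $j,\dots,t$ multiplies this weight by at least a constant. Their number is bounded, so the claim follows.

*Step 2: induction over the lower part of the spectrum.*

Let $I_j=[y_{j+1},y_j)$ for $1\le j<J$, and let $I_J=(0,y_J)$. Put $Q_j(t)=w_t(I_j)/w_t(G)$. The denominator is positive because $b$ is live. Step 1, together with (B) at calm steps, gives

$$Q_j(t+1)\le C(1+Q_j(t)). \tag{10}$$

We prove by induction on $j$ that $Q_j(t)\le C$ for large $t$. There are three possibilities at step $t$.

(i) The step is not calm. Then $Q_j(t+1)\le C$ by Step 1.

(ii) We have $\theta_i\ge\tau y_j$ for some $i\in\{t-1,t\}$. By (A) and the induction hypothesis,

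$$Q_j(i)\le\frac1{w_i(G)}=\frac{1+\sum_{l<j}Q_l(i)}{w_i([y_j,b])}\le C.$$

Applying (10) at most twice gives $Q_j(t+1)\le C$.

(iii) Otherwise, $\beta_t>\tau^3/y_j$. Take live eigenvalues $x'\in I_j$ and $x\in G$, and note that $x+x'<b+\varepsilon b\le1$. If $\beta_tx'\ge1$, which is automatic for $j<J$, then (8) applies. If $\beta_tx'<1$, then $j=J$, and $M_{\beta_t}(x')\le1$ while $M_{\beta_t}(x)\ge\varepsilon(\tau^{J+2}-1)\ge2$. Since the spectrum is finite, $Q_j(t+1)\le\zeta Q_j(t)$ for some $\zeta<1$ independent of $t$.

In all cases $Q_j(t+1)\le\max\{C,\zeta Q_j(t)\}$. Thus $Q_j(t)\le C$ eventually; the value of $\zeta$ affects only how soon. This completes the induction. Hence $w_t(G)\ge c$, and $\theta_t\ge y_1w_t(G)\ge cb$. □

**Theorem 3.** *Let Assumption 1 hold, and let $1<s<2$ and $b\le1-\varepsilon$ with $\varepsilon>0$. Suppose that either $\sigma_0>1$ (mild backtracking) or $\lambda_t=1$ for all large $t$ (finite backtracking). Let $\sigma>1$ be the corresponding constant in Lemma 3. Then*

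$$1-C\,\frac ab\ \le\ \underline R\ \le\ \overline R\ \le\ \max\Big\{s-1,\ 1-\frac ab\Big\},$$

*where $C$ depends only on $\sigma$ and $\varepsilon$.*

**Proof.** For $\beta\in[1/v,s/u]$ we have $M_\beta(u)\le\max\{s-1,1-u/v\}$. Lemma 4 therefore gives the upper bound.

By Lemma 6 and (6), $\beta_t\le C'/b$ for large $t$. Hence

$$M_{\beta_t}(a)\ge(1-a)(1-C'a/b)\ge1-(C'+1)a/b.$$

The component belonging to $a$ is nonzero, so the lower bound follows. □

### 3.3. The Exact Rate

We need a stability fact for a delay equation of Pielou type. Related equations are studied in [17], and the use of two-sided limiting solutions is standard in that subject [18]. We include a direct proof.

**Lemma 7.** *Let $1/2\le p<1$, $q=1-p$ and $\phi(u)=2\log(p+qe^u)$. The only bounded solution $(u_t)_{t\in\mathbb Z}$ of $u_{t+1}=u_t-\phi(u_{t-1})$ is zero.*

**Proof.** The function $\phi$ is increasing and strictly convex, $\phi(0)=0$, and $\phi'<1$ on $(-\infty,0)$. With $d=\log(p/q)\ge0$, put

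$$\ell(u)=u-\phi(u)=-\log(4pq)-2\log\cosh\frac{u-d}2.$$

This function is strictly concave and symmetric about $d$, with $\ell(0)=0$. Also $\ell\le2d$, since $q\le4p^3$. Every solution satisfies

$$u_{t+2}=\ell(u_t)-\phi(u_{t-1}). \tag{11}$$

A bounded solution that is nonpositive on a left half-line is nondecreasing there. Its limit at $-\infty$ is a zero of $\phi$, so the solution vanishes. Hence a nonzero bounded solution has supremum $K>0$. Passing to a limit of shifts, we may assume that $u_0=K$.

From $u_{-1},u_1\le u_0$ we obtain $u_{-2}\le0\le u_{-1}$, and then $u_{-3}\le0$. In particular, $\ell(u_{-2})\le0$.

Put $z=\max\{0,\phi(K)-K\}$. We claim that

$$-\phi(-\phi(K))<K+\ell(-z). \tag{12}$$

If $z=0$, the left side is less than $\phi(K)\le K$. If $z>0$, it equals $K+z+\ell(-K-z)$. Strict concavity gives $\ell(-K-z)<\ell(-K)+\ell(-z)$, and $\ell(-K)\le\ell(K)=-z$. This proves (12).

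It now suffices to find $\delta\ge0$ such that

$$u_{-3}\ge-\phi(K)-\delta,\qquad \delta+\ell(u_{-2})\le-\ell(-z). \tag{13}$$

Indeed, (11)–(13) then give the contradiction

$$K=\ell(u_{-2})-\phi(u_{-3})\le\ell(u_{-2})+\delta-\phi(-\phi(K))<K.$$

*Case 1: $u_{-5}\ge0$.* By (11), $u_{-3}\ge\ell(u_{-5})-\phi(K)$. If $\ell(u_{-5})\ge0$, take $\delta=0$. Otherwise $u_{-5}>2d$, and we take $\delta=-\ell(u_{-5})$. Then

$$u_{-2}=\ell(u_{-4})+\ell(u_{-5})-u_{-5}\le2d-u_{-5}<0.$$

Thus $\ell(u_{-2})\le\ell(2d-u_{-5})=-\delta$, and (13) holds.

*Case 2: $u_{-5}<0$.* Then $u_{-4}=u_{-3}+\phi(u_{-5})<0$. Choose $j\le-5$ such that $u_j,\dots,u_{-4}<0$ and $y:=u_{j-1}\ge0$. The solution increases from index $j+1$ to index $-3$.

Since $0>u_j\ge y-\phi(K)$, we have $y\le\min\{K,\phi(K)\}=\phi(K)-z$. By (11),

$$u_{-3}\ge u_{j+2}\ge\ell(y-\phi(K))-\phi(y).$$

The right side is concave in $y$. It is at least $-\phi(K)$ at $y=0$, and at least $\ell(-z)-\phi(K)$ at $y=\phi(K)-z$. Hence (13) holds with $\delta=-\ell(-z)$. □

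We can now identify the rate of each run. Neither the starting point nor the eigenvalues between $a$ and $b$ affect it.

**Theorem 4.** *Let $s<2$ and $b\in(0,1)$ satisfy $(s-1)(1-b)>1/2$. There is $a_0=a_0(s,b)>0$ with the following property. Suppose that a run satisfies Assumption 1, has $\lambda_t=1$ for all large $t$, and has largest live eigenvalue $b$ and smallest live eigenvalue $a\le a_0$. Then*

$$\lim_{t\to\infty}sL\alpha_t=\beta^*(a,b),\qquad \lim_{t\to\infty}\frac{\|Z_{t+1}-W^*\|}{\|Z_t-W^*\|}=\frac{(1-a)(1-b)(b-a)}{a(1-a)+b(1-b)}.$$

**Proof.** Put $p=(s-1)(1-b)\in(1/2,1)$. Then $s>3/2$ and $b<1/2$. Write

$$z_t=b/\theta_{t-1}\ge1,\qquad a_t=M_{\beta_t}(a),\qquad b_t=M_{\beta_t}(b).$$

For a live eigenvalue $x$, put $\xi=sx/b$, so that $\beta_tx=\xi z_t$. For large $t$,

$$b_t=p\,\frac{sz_t-1}{s-1}\ge p(2z_t-1)\ge p>\tfrac12. \tag{14}$$

We take $a_0<b/(2s)$ and decrease it as needed.

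*Step 1: eigenvalues $x<b$ with $\xi\ge1/2$ fade out.* If $\beta_tx\le1$, then $M_{\beta_t}(x)\le1/2\le b_t/(2p)$. Otherwise (8) applies. Thus $w_t(x)/w_t(b)\to0$.

*Step 2: $z_t\le6$ for large $t$.* Let $I=(0,b/(2s))\subset(0,b/3)$, and put

$$X_t=\frac{w_t(I)}{w_t(b)},\qquad Y_t=\frac{w_t(I)}{1-w_t(I)}.$$

By Step 1, $X_t/Y_t\to1$. Also $z_{t+1}\ge3(1+Y_t)/(3+Y_t)$, so (14) gives

$$b_{t+1}\ge2p\,\frac{3+5Y_t}{2(3+Y_t)}\ge2p\min\{1,\sqrt{Y_t}\}.$$

For $Y\le1$, the last inequality follows from $(3+5Y)^2-4Y(3+Y)^2=(1-Y)(4Y^2+3Y+9)$. Since $2p>1$, we obtain $b_{t+1}^2\ge2p\min\{1,X_t\}$ for large $t$.

For live $x\in I$, either $M_{\beta_t}(x)\le1$ or (8) applies. Hence, for a fixed $\zeta<1$,

$$X_{t+1}\le X_t\max\{\zeta,b_t^{-2}\}\le4X_t.$$

If $X_{t-1}\ge1$, then $X_{t+1}\le\max\{\zeta,1/(2p)\}X_t$. If $X_{t-1}<1$, then $X_{t+1}\le X_t/X_{t-1}\le4$. Therefore $X_t\le4$ eventually. It follows that $\liminf w_t(b)\ge1/5$, and so $z_t\le6$.

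In particular, $b_t\le12$ and $\beta_t\le12/b$. We may thus assume that $\beta_ta<1$ and $a_t\ge\max\{0.99,(3+p)/4\}$.

*Step 3: the other eigenvalues between $a$ and $b$ fade out.* Let $x>a$ be live.

Suppose that $\xi\le0.3$. If $\beta_tx\le1$, then $M_{\beta_t}(x)/a_t\le(1-x)/(1-a)<1$. Otherwise $1<\beta_tx\le1.8$, so $M_{\beta_t}(x)\le0.8$. Thus $w_t(x)/w_t(a)\to0$.

Suppose next that $0.3<\xi<0.5$. If $\beta_tx\le1$, then $M_{\beta_t}(x)^2\le0.49$, while $a_tb_t\ge0.495$. Otherwise $2<z_t\le6$, and

$$M_{\beta_t}(x)^2\le(z_t/2-1)^2\le z_t-2\le0.73(z_t-\tfrac12)\le0.73\,b_t.$$

In both cases $M_{\beta_t}(x)^2\le0.99\,a_tb_t$. Thus $w_t(x)/\sqrt{w_t(a)w_t(b)}\to0$.

We have shown that $w_t(a)+w_t(b)\to1$.

*Step 4: the ratio $U_t=w_t(a)/w_t(b)$ stays in a fixed compact interval.* For large $t$, we have $U_t\le4$ and

$$U_{t+1}=U_t(a_t/b_t)^2\ge U_t/200.$$

By Step 3, $z_t\le1+U_{t-1}+o(1)$. Hence there is $\delta=\delta(s,b)>0$ such that, for large $t$, $U_{t-1}\le\delta$ implies $b_t\le(1+p)/2$. In that event, $U_{t+1}/U_t$ exceeds a fixed number greater than one. Otherwise $U_{t+1}\ge\delta/200^2$. Therefore $U_t\in[\delta/200^2,4]$ eventually.

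*Step 5: $U_t$ converges.* By Step 3, $\theta_t-(b+aU_t)/(1+U_t)\to0$. So every limit of shifts of $(U_t)$ is a two-sided solution, with values in $[\delta/200^2,4]$, of

$$U_{t+1}=\frac{U_t}{\Gamma_a(U_{t-1})^2},\qquad \Gamma_a(U)=\frac{1-b}{1-a}\cdot\frac{(s-1)b+(sb-a)U}{b-sa-(s-1)aU}. \tag{15}$$

As $a\to0$, the function $\Gamma_a$ tends in $C^2[0,4]$ to $\Gamma_0(U)=p+s(1-b)U$. For small $a$, the equation $\Gamma_a(U)=1$ thus has a unique root $U_a^*$ in $[0,4]$, and this root tends to $(1-p)/(s(1-b))\in(0,1)$.

In the variable $u=\log(U/U_a^*)$, equation (15) reads $u_{t+1}=u_t-\phi_a(u_{t-1})$. Here $\phi_a(0)=0$, and $\phi_a$ tends in $C^2$ on compact sets to the function $\phi$ of Lemma 7.

Suppose that nonzero solutions in the above range existed along a sequence $a\to0$. Let $K_a=\sup_t|u_t|$, and shift each solution so that $|u_0|\ge K_a/2$. If $K_a$ stays away from zero along a subsequence, a limit of these solutions contradicts Lemma 7. If $K_a\to0$, a limit of $u_t/K_a$ is a nonzero bounded two-sided solution of

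$$u_{t+1}=u_t-2(1-p)u_{t-1}.$$

This is impossible, since both characteristic roots lie in the open unit disk.

Consequently $U_t\to U_a^*$ whenever $a\le a_0(s,b)$. Then $w_t$ and $\beta_t$ converge, and the limiting multipliers at $a$ and $b$ agree. Hence $\beta_t\to\beta^*(a,b)$ and $N_t\to\psi(a,b)^2$. The conclusion follows from

$$\|Z_t-W^*\|^2=\|g_t\|^2\sum_x\frac{w_t(x)}{(Lx)^2}.\qquad\square$$

Finite backtracking can be guaranteed in advance by making the line search sufficiently nonmonotone.

**Corollary 1.** *Under the hypotheses of Theorem 2, if $\eta_{\min}>R^*(\kappa)^2$, then $\lambda_t=1$ for all large $t$.*

**Proof.** Eventually $W_{t+1}\ge0$, so $S_{t+1}-f^*\ge\eta_{\min}(S_t-f^*)>0$. Both $f(Z_t+sD_t)-f^*$ and $\Delta_t$ are $O(\|g_t\|^2)$, which is $o(\eta_{\min}^t)$ by Theorem 2. Hence $\lambda=1$ eventually satisfies (2), and its trial point is feasible. □

## 4. Examples

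The following examples are exact calculations. An example with one row can be made to satisfy $r<\min(m,n)$ by repeating the rows of $V$ and $W_0$ and appending zero columns to $V$ and $H$. This does not change the iteration.

### 4.1. The Need for the Reset

Take $s=1.7$, $\alpha_0=1$, $\eta_0=0.05$, $\mu=0$, and

$$H=\frac1{\sqrt3}\begin{pmatrix}1&1&0\\0&1&1\end{pmatrix},\qquad V=\frac1{\sqrt3}(6,0,0),\qquad W_0=(0,3).$$

Then $L=1$ and $6f(x,y)=(6-x)^2+(x+y)^2+y^2$, so the level sets are bounded.

We find $Z_0=(1,1)$, $D_0=(1,-1)$ and $W_1=(2.7,-0.7)$. Thus $6S_1=0.05\cdot54+0.95\cdot15.38=17.311$. Next, $Z_1=(47/15,0)$, and $D_1$ is nonzero with second entry zero. Since $6f(x,0)\ge18$ for all $x$, no step satisfies (2). So the line search of [5] is not always well defined.

### 4.2. The Threshold in Theorem 4

Fix $1<s<2$ and $b\in(0,1)$, and let $p=(s-1)(1-b)$. For small $a$, the linearization of (15) at its equilibrium is $u_{t+1}=u_t-\chi u_{t-1}$, where $\chi\to2(1-p)$ as $a\to0$.

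If $p<1/2$, both characteristic roots have modulus $\sqrt\chi>1$ for small $a$. A run with two live eigenvalues and unit steps obeys (15) exactly. It can therefore have $\beta_t\to\beta^*(a,b)$ only if it lands exactly on the equilibrium. Thus the constant $1/2$ in Theorem 4 cannot be lowered.

If $p>1/2$ and $s<2(1-\gamma_{\max}/s)$, the rate in Theorem 4 occurs on an open set of initial data for every choice of $\rho$ and $\eta_t$. To see this, let $H$ have full row rank and let $W^*>0$. Let $a$ and $b$ be the smallest and second largest distinct eigenvalues of $HH^T/L$, with $a$ small.

Consider the unit-step map on $(w_t,\theta_{t-1})$, with $\theta_{-1}=1/(\alpha_0L)$. Its Jacobian at the equilibrium is block triangular. One block has the stable characteristic roots above. The other is diagonal, with entries $M_{\beta^*}(x)^2/\psi(a,b)^2$ for $a<x<b$. These entries are less than one, by (8) and the monotonicity of $M_{\beta^*}$ on $[0,1/\beta^*]$.

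The equilibrium is therefore attracting. Near it, $\beta_t\theta_t$ is close to $s$, so the unit steps are accepted. The gradient norms decrease, so no projection acts if $W_0$ is close to $W^*$. This gives a nonempty open set of pairs $(W_0,\alpha_0)$ with Q-linear factor $\psi(a,b)$. For $s=1.7$, the condition $p>1/2$ means $b<2/7$.

### 4.3. The Role of the Relaxation Factor $s$

The lower bound in Theorem 3 fails at $s=1$. Take $H=\operatorname{diag}(1,\sqrt b,\sqrt a)$ and $V=W^*H$ with $W^*>0$. With unit steps, (15) becomes the classical two-dimensional BB recurrence [2,19]

$$u_{t+1}=u_t-2u_{t-1},\qquad u_t=\log\frac{(1-b)U_t}{1-a}.$$

Its nonzero solutions are $c\,2^{t/2}\cos(t\omega+\omega_0)$, where $\omega=\arctan\sqrt7$. Among any six consecutive terms, there is a positive and a negative one of magnitude comparable to $2^{t/2}$.

The two multipliers are bounded, and they satisfy $M_{\beta_t}(b)\le U_{t-1}$ and $M_{\beta_t}(a)\le b/(aU_{t-1})$. Hence both components decay faster than any geometric sequence.

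Algorithm 1 realizes this sequence when $\eta_{\min}>0$ and the BB steps are not truncated. Choose $W^*$ large enough that no projection acts. Then increase the first entry of $W_0$, which raises $S_0$ without changing $Z_0$. Since $S_t\ge\eta_{\min}^tS_0$, all unit steps are accepted once $S_0$ is large enough. Thus $\overline R=0$, however small $a/b$ is.

## 5. Conclusions

With one safeguard, NMPBB converges R-linearly on every subproblem (1). Under Assumption 1, we found its exact worst-case factor for $\kappa\ge500$ and the parameters of Theorem 2. We also showed that a fixed factor $1<s<2$, with mild or finite backtracking, forces every ill-conditioned run to converge at the rate $1-\Theta(a/b)$, with constants depending on the parameters and the gap $1-b$. When $(s-1)(1-b)>1/2$, $a$ is small and backtracking is finite, the rate is known exactly.

Like the theorem of [5], these results concern the subproblem with $H$ fixed. They are asymptotic, so they do not contradict the gains reported there for a few inner iterations per outer step. Two cases remain open: sharp rates at degenerate solutions, and lower bounds for runs that backtrack infinitely often with $\sigma_0\le1$.
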